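# Minimax rates of covariance parameter estimation for piecewise monotone transformations of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian maximum likelihood and cross validation are known to estimate the covariance parameters of a transformed Gaussian process at the rate $n^{1/2}$ when the transformation is monotone and the covariance decays exponentially. We determine how far these two assumptions can be relaxed. A centered process is observed at $n$ well-separated locations, in a region of $\mathbb R^d$ of diameter $O(n^{1/d})$. Its transformation is unknown, has at most $m$ monotone pieces, and obeys a fixed, large enough, exponential growth bound. Its correlation over the region is known to be $(1+\|s\|)^{-\alpha}$, with $\alpha>d$. We prove that the minimax mean squared error for its variance has order $1/n$ if $\alpha>md$, order $(\log n)/n$ if $\alpha=md$, and order $n^{-\alpha/(md)}$ if $\alpha<md$. When $\alpha$ exceeds a constant depending only on $d$, the same holds with the correlation prescribed on all of $\mathbb R^d$. Thus, once monotonicity is dropped, no polynomial decay guarantees a uniform $n^{1/2}$ rate, whatever the estimator. Gaussian maximum likelihood attains the minimax order. The same order bounds the errors of maximum likelihood and cross validation in general smooth, well-conditioned and identifiable models with this decay. The lower bound rests on explicit transformations for which a shift of the latent process multiplies the observed covariance by a constant.

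## 1. Introduction

A Kriging predictor and its error variance are computed from a covariance function, which in practice is fitted within a parametric family [12]. Maximum likelihood and leave-one-out cross validation are two standard ways of doing so. For Gaussian data and under increasing-domain asymptotics, both converge at the rate $n^{1/2}$ [3, 10]. The decay required of the covariance on $\mathbb R^d$ is weak: a bound $O(\|s\|^{-\alpha})$ with $\alpha>d$ is enough.

Bachoc, Bétancourt, Furrer and Klein [4] proved that the same estimators keep this rate, and remain asymptotically normal, when one observes $Y=T(Z)$ with $Z$ Gaussian and $T$ unknown. They impose two restrictions that are absent from the Gaussian theory. The function $T$ is non-decreasing, or is an even monomial, and the covariance decays exponentially. They point out the gap between this decay and the polynomial one. Are these restrictions needed? If the two estimators fail without them, can another estimator succeed?

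In this paper, we answer both questions at the level of rates. We allow $T$ to have $m$ monotone pieces and the covariance of $Y$ to decay like $\|s\|^{-\alpha}$, with $\alpha>d$. The relevant sequence is

$$
v_n=\begin{cases} n^{-1} & \text{if } \alpha>md,\\ n^{-1}\log n & \text{if } \alpha=md,\\ n^{-\alpha/(md)} & \text{if } d<\alpha<md.\end{cases}\tag{1}
$$

We work with well-separated locations of diameter $O(n^{1/d})$ and with a fixed, large enough, exponential bound on $T$ and $T'$. Under regularity conditions on the covariance model, maximum likelihood and cross validation have mean squared error $O(v_n)$ (Theorems 4 and 5). Our main result, Theorem 3, is that no estimator of the variance does better in the minimax sense. This holds even if the mean is known to be zero and the correlation is known to be $(1+\|s\|)^{-\alpha}$ over the observation region. For Gaussian data with this same correlation, maximum likelihood has mean squared error exactly $2\sigma^4/n$.

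Each turning point of $T$ therefore raises by $d$ the decay exponent needed for the rate $n^{1/2}$. The rate survives if one keeps monotonicity and assumes only $\alpha>d$. It also survives if one keeps exponential decay and allows any fixed number of pieces. It does not survive the removal of both restrictions.

In [4], the covariance model is correct on all of $\mathbb R^d$. Our lower bound holds under this stronger requirement when $\alpha\ge\min(\alpha_0,md)$, where $\alpha_0$ depends only on $d$. For the remaining exponents, under this requirement, we prove it only for unbiased quadratic estimators (Proposition 1). We also construct models in which a correlation parameter cannot be estimated at the rate $n^{1/2}$ (Theorem 6).

The closest earlier work is that of Giraitis and Taqqu [6]. For a polynomial of a long-memory Gaussian sequence, they showed that the Whittle estimator can be slower than $n^{1/2}$, even when the observed sequence has short memory. The observation that hidden long memory can slow down a Gaussian estimator is theirs. It concerns one estimator, in dimension one. Bai and Taqqu [5] showed that small shifts destroy Hermite ranks larger than one, and we use their description of shifted Hermite coefficients. That the mean of a long-memory process is hard to estimate is classical [1]. For Gaussian fields under increasing-domain asymptotics, a minimax lower bound of the parametric order is given in [9]. We know of no earlier bound for all estimators that exhibits the threshold $\alpha=md$ or the rates (1).

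The difficulty in the lower bound is that a shift of the latent process, although hard to detect, normally moves the correlation of $Y$ out of the model. We build transformations for which one given shift changes the signs of the first Hermite coefficients and multiplies all of them by a common factor. The covariance depends only on the squared coefficients, so the variance changes and the correlation does not.

Section 2 introduces the transformations, and Section 3 states the two results on which the proofs rely. Section 4 gives the minimax rate for a variance parameter. Section 5 treats general covariance models, and Section 6 works out the case of one turning point. The appendix contains the proofs.

## 2. General properties of piecewise monotone transformations

We write $C_{\inf}>0$ and $C_{\sup}<\infty$ for constants whose values may vary between occurrences. They may depend on $d$, $\alpha$, $m$ and the constants in the conditions below. They do not depend on $n$, on the covariance parameter, on the transformation or on the latent covariance. Statements involving $n$ are understood for $n$ large enough.

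The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. For a matrix $A$, we let $\|A\|_F$ be the Frobenius norm and $\|A\|_\infty=\max_i\sum_j|A_{i,j}|$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_{\min}(A)$. Real functions act on vectors coordinatewise.

Our condition on the observation locations $(s_i)_{i\ge1}$ holds, for instance, for regular and perturbed grids filling a cube.

**Condition 1.** There are $\delta>0$ and $D<\infty$ such that $\delta\le\|s_i-s_j\|\le Dn^{1/d}$ for all $n$ and all $1\le i<j\le n$.

The next condition depends on an integer $m\ge1$ and a constant $B$. Up to centering and a change of sign, its case $m=1$ is the monotonicity and growth condition of [4].

**Condition 2.** The function $T:\mathbb R\to\mathbb R$ is continuously differentiable, and:

- i) $|T(x)|+|T'(x)|\le Be^{B|x|}$ for all $x$;
- ii) $\mathbb R$ is the union of at most $m$ intervals on each of which $T$ is monotone;
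- iii) $\mathbb E[T(\xi)]=0$, where, here and below, $\xi\sim\mathcal N[0,1]$.

Let $H_q$ be the monic Hermite polynomials. For $T$ in the space $L^2$ of the standard Gaussian measure, put

$$
a_q(T)=\mathbb E[T(\xi)H_q(\xi)],\qquad \phi_T(r)=\sum_{q\ge1}\frac{a_q(T)^2}{q!}\,r^q .
$$

By Mehler's formula, $\phi_T(r)$ is the covariance of $T(\xi_1)$ and $T(\xi_2)$ when $(\xi_1,\xi_2)$ is a standard Gaussian pair with correlation $r$. The following lemma says that a transformation with $m$ pieces cannot reduce a positive correlation by more than an $m$-th power.

**Lemma 1.** *If $T$ satisfies Condition 2 and $\mathbb E[T(\xi)^2]\ge C_{\inf}$, then $\phi_T(r)\ge C_{\inf}\,r^m$ for $0\le r\le1$.*

## 3. Two main technical results

### 3.1. Transformed Gaussian process framework

Condition 1 is in force throughout, $\alpha>d$ is fixed, and $v_n$ is given by (1). The latent process $Z$ is centered, stationary and Gaussian on $\mathbb R^d$, with covariance function $k_Z$ and $k_Z(0)=1$. Nothing else is assumed about $k_Z$. The observed process $Y=T(Z)$ has covariance function $k_Y=\phi_T(k_Z)$. We let $z=(Z(s_1),\dots,Z(s_n))^\top$, with covariance matrix $K$, and we observe $y=T(z)$.

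Given a family $\{k_\theta;\theta\in\Theta\}$ of covariance functions, we consider two classes of triples $(\theta,T,k_Z)$ in which $T$ satisfies Condition 2.

- In the class $\mathcal P$, we require $k_Y(s)=k_\theta(s)$ for all $s\in\mathbb R^d$.
- In the class $\mathcal P_n$, we require $k_Y(s)=k_\theta(s)$ for $\|s\|\le Dn^{1/d}$.

Thus $\mathcal P\subset\mathcal P_n$. In both classes, $y$ is centered and its covariance matrix is exactly $R_\theta=(k_\theta(s_i-s_j))_{i,j\le n}$.

### 3.2. Moment bounds for quadratic forms

All our upper bounds come from the next theorem. Its decay assumption concerns the observed covariance only.

**Theorem 1.** *Let $T$ satisfy Condition 2. Assume that $\operatorname{Var}(y_1)\ge C_{\inf}$ and that $|\operatorname{Cov}(y_i,y_j)|\le C_{\sup}(1+\|s_i-s_j\|)^{-\alpha}$ for $i,j\le n$. Then, for each fixed $q\ge2$ and every symmetric $n\times n$ matrix $A$,*

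$$
\Big(\mathbb E\,\Big|\tfrac1n y^\top Ay-\mathbb E\big[\tfrac1n y^\top Ay\big]\Big|^q\Big)^{1/q}\le C_{\sup}\|A\|_\infty\, v_n^{1/2}.
$$

### 3.3. A latent shift that only rescales the covariance

Shifting the latent process of a lognormal field multiplies the field by a constant. This hides no long memory, since the lognormal covariance decays like the latent one. The next theorem gives the same scaling of the covariance for transformations whose first $m$ Hermite coefficients are small.

**Theorem 2.** *Let $0<b\le1$ and $0\le t\le1$. Put $a_q=b^{q-m}$ for $q\ge m$, and define successively, for $q=m-1,\dots,0$,*

$$
a_q=-\frac{1}{1+e^{bt}}\sum_{j\ge1}a_{q+j}\frac{t^j}{j!}.
$$

*Then $F=\sum_{q\ge0}a_qH_q/q!$ has at most $m$ monotone pieces, and*

$$
a_q\big(F(\cdot+t)\big)=\begin{cases}-e^{bt}a_q&\text{if } q<m,\\ \phantom{-}e^{bt}a_q&\text{if } q\ge m.\end{cases}\tag{2}
$$

*In particular, $\phi_{F(\cdot+t)}=e^{2bt}\phi_F$. Moreover $|a_{m-1}|\ge t/4$ and, for a constant $C_m$ depending only on $m$,*

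$$
|a_q|\le C_mt^{m-q}\quad(q<m),\qquad |F(x)|+|F'(x)|\le C_me^{|x|}.
$$

## 4. Estimation of a single variance parameter

In this section, the correlation function is known and equal to

$$
c_\alpha(s)=(1+\|s\|)^{-\alpha},
$$

a member of the Cauchy family [7]. The model is $\{\sigma^2c_\alpha;\ \sigma^2_{\inf}\le\sigma^2\le\sigma^2_{\sup}\}$, with $0<\sigma_{\inf}<\sigma_{\sup}<\infty$. Infima over estimators are taken over all measurable functions of $y$.

**Theorem 3.** *There are $B_0$, depending only on $m$ and $\sigma_{\sup}$, and $\alpha_0$, depending only on $d$, such that the following holds for $B\ge B_0$. For every $\alpha>d$,*

$$
\inf_{\hat\sigma^2}\ \sup_{\mathcal P_n}\ \mathbb P\big(|\hat\sigma^2-\sigma^2|\ge C_{\inf}\,v_n^{1/2}\big)\ge\frac14 .
$$

*If $\alpha\ge\min(\alpha_0,md)$, then $\mathcal P_n$ can be replaced by $\mathcal P$.*

With $C=(c_\alpha(s_i-s_j))_{i,j\le n}$, the Gaussian maximum likelihood estimator is $\hat\sigma^2_{\rm ML}=y^\top C^{-1}y/n$. It uses neither $m$ nor $B$, and it attains the lower bound up to a constant.

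**Corollary 1.** *For $B\ge B_0$ and $\alpha>d$,*

$$
C_{\inf}\,v_n\le\inf_{\hat\sigma^2}\sup_{\mathcal P_n}\mathbb E\big[(\hat\sigma^2-\sigma^2)^2\big]\le\sup_{\mathcal P_n}\mathbb E\big[(\hat\sigma^2_{\rm ML}-\sigma^2)^2\big]\le C_{\sup}\,v_n .
$$

*The same holds for $\mathcal P$ if $\alpha\ge\min(\alpha_0,md)$.*

**Remark 1.** Take any $\alpha\ge\alpha_0$ and any $\epsilon\in(0,1/2)$, and let $m>\alpha/(2d\epsilon)$ and $B\ge B_0$. Then no estimator has error $O(n^{-\epsilon})$ uniformly over $\mathcal P$, although the covariance is known up to a factor and decays like $\|s\|^{-\alpha}$.

The processes used to prove Theorem 3 depend on $n$, as is usual for a minimax bound. For unbiased quadratic estimators, which include $\hat\sigma^2_{\rm ML}$, the slow rate already occurs at one fixed process.

**Proposition 1.** *Let $d<\alpha\le md$ and $B\ge B_0$. There is an element of $\mathcal P$, not depending on $n$, for which $\operatorname{Var}(y^\top Ay)\ge C_{\inf}\,v_n$ for every symmetric matrix $A$ with $\operatorname{tr}(AC)=1$.*

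## 5. General covariance

### 5.1. Framework

Let $\Theta\subset\mathbb R^p$ be a product of compact intervals with non-empty interiors. In the next condition, iii) is a uniform version of the global and local identifiability conditions of [4].

**Condition 3.** For each $s$, the function $\theta\mapsto k_\theta(s)$ is twice continuously differentiable. For all $s\in\mathbb R^d$ and $\theta,\theta'\in\Theta$:

- i) $|k_\theta(s)|\le C_{\sup}(1+\|s\|)^{-\alpha}$, and the first and second derivatives in $\theta$ are bounded in absolute value by $C_{\sup}(1+\|s\|)^{-d-C_{\inf}}$;
- ii) $\lambda_{\min}(R_\theta)\ge C_{\inf}$;
- iii) $\|R_\theta-R_{\theta'}\|_F^2\ge C_{\inf}\,n\,\|\theta-\theta'\|^2$.

### 5.2. Maximum likelihood

Let $\hat\theta_{\rm ML}$ be a measurable minimizer over $\Theta$ of $L_\theta=(\log\det R_\theta+y^\top R_\theta^{-1}y)/n$.

**Theorem 4.** *Under Condition 3, $\ \sup_{\mathcal P_n}\mathbb E\|\hat\theta_{\rm ML}-\theta\|^2\le C_{\sup}\,v_n$.*

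If the covariances decay exponentially, Condition 3 i) holds with some $\alpha>md$. The bound is then $C_{\sup}/n$ for every fixed $m$. With polynomial decay, Theorem 3 shows that the bound cannot be improved in general.

**Corollary 2.** *Let $\theta=(\sigma^2,\psi)$ and $k_\theta(s)=\sigma^2(1+\|s\|/\psi)^{-\alpha}$, where $\Theta\subset(0,\infty)^2$ and the interval for $\psi$ contains $1$. For $B\ge B_0$, the minimax mean squared error for $\theta$ over $\mathcal P_n$ has order $v_n$, and $\hat\theta_{\rm ML}$ attains this order. The same holds over $\mathcal P$ if $\alpha\ge\min(\alpha_0,md)$.*

### 5.3. Cross validation

Here $\theta=(\sigma^2,\psi)$ and $k_\theta=\sigma^2c_\psi$, where $c_\psi$ is a correlation function with matrix $C_\psi$. The vector of leave-one-out errors is $W_\psi y$, where $W_\psi=\operatorname{diag}(C_\psi^{-1})^{-1}C_\psi^{-1}$. Let $\hat\psi_{\rm CV}$ be a measurable minimizer of $CV_\psi=\|W_\psi y\|^2/n$.

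**Theorem 5.** *Under Condition 3, $\ \sup_{\mathcal P_n}\mathbb E\|\hat\psi_{\rm CV}-\psi\|^2\le C_{\sup}\,v_n$.*

Theorem 3 does not concern $\psi$, so one might hope that correlation parameters always keep the rate $n^{1/2}$. The next theorem excludes this. Its model is built for the purpose, and its exponent does not match that of Theorem 5.

**Theorem 6.** *Let $\alpha>d$ and $m>1+\alpha/d$. There is a model $k_\theta=\sigma^2c_\psi$, with $\psi$ scalar, that satisfies Condition 3 and for which, when $B$ is large enough,*

$$
\inf_{\hat\psi}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\psi-\psi|\ge C_{\inf}\,n^{-(\alpha+d)/(2md)}\big)\ge\frac14 .
$$

## 6. Illustration

For $m=2$, Theorem 2 gives the convex function

$$
F(x)=a_0-\frac{\tanh(bt/2)}{b}\,x+\frac{e^{bx-b^2/2}-1-bx}{b^2},
\qquad
\phi_F(r)=\frac{\tanh^2(bt/2)}{b^2}\,r+\frac{e^{b^2r}-1-b^2r}{b^4}.
$$

As $b\to0$, $F$ becomes a parabola with vertex at $t/2$, and the identity $\phi_{F(\cdot+t)}=e^{2bt}\phi_F$ reduces to reflection symmetry. For $b>0$, the correlation is still preserved but the variance is not.

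When $r\gg t^2$, $\phi_F(r)$ has order $r^2$. An observed decay $\|s\|^{-\alpha}$ then corresponds to a latent decay $\|s\|^{-\alpha/2}$, which is not integrable if $\alpha\le2d$. In dimension $d=2$, the minimax root mean squared error over $\mathcal P_n$ has order $n^{-3/8}$ for $\alpha=3$, order $(\log n/n)^{1/2}$ for $\alpha=4$, and order $n^{-1/2}$ for $\alpha>4$.

The proof of Theorem 3 allows $b$ to be arbitrarily small, at the cost of a smaller constant. For $\alpha\le md$, the lower bound therefore persists when $T$ is confined to any fixed $L^2$ neighborhood of $\sigma_{\inf}H_m/\sqrt{m!}$. For $m=2$, this is a neighborhood of the centered square, the transformation used in the simulations of [4].

## 7. Conclusion

For transformations with $m$ monotone pieces and a Cauchy correlation of exponent $\alpha>d$ over the observation region, the variance can be estimated uniformly at the rate $n^{1/2}$ exactly when $\alpha>md$. Below this threshold, Gaussian maximum likelihood slows down, but no other method has a better worst-case rate.

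We have not determined the minimax rate over $\mathcal P$ for $d<\alpha<\min(\alpha_0,md)$, nor the exact minimax rate for a correlation parameter alone. We have also not studied limit distributions.

## Appendix A. Proofs

### A.1. Technical results

Put $\ell=d+1$ and $\mathcal Df=(-1)^\ell f^{(\ell)}$. We identify a function $f$ on $[0,\infty)$ with $s\mapsto f(\|s\|)$, and we write $f\succeq g$ when $f-g$ is a covariance function on $\mathbb R^d$. Fourier transforms are normalized by $f(s)=\int\hat f(\omega)e^{\mathrm i\omega^\top s}d\omega$.

We write $\mathrm{TV}$ for the total variation distance between the laws of two random vectors and $\mathrm{KL}$ for the Kullback–Leibler divergence. We use two standard facts [13, Chapter 2]. The first is Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. The second is the two-point bound: if two laws satisfy $\mathrm{TV}\le1/2$ and their parameters are $2\epsilon$ apart, then under one of them any given estimator errs by at least $\epsilon$ with probability at least $1/4$.

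By Condition 1 and a volume comparison, at most $C_{\sup}(1+x)^d$ locations lie within distance $x$ of a given one. Ordering the locations by distance gives, for fixed $\nu>0$,

$$
\max_{i\le n}\sum_{j=1}^n(1+\|s_i-s_j\|)^{-\nu}\le C_{\sup}\sum_{j=1}^nj^{-\nu/d}.\tag{3}
$$

**Lemma 2.** *If a symmetric $n\times n$ matrix $R$ satisfies $|R_{i,j}|\le C_{\sup}(1+\|s_i-s_j\|)^{-\alpha}$ and $\lambda_{\min}(R)\ge C_{\inf}$, then $\|R^{-1}\|_\infty\le C_{\sup}$.*

*Proof.* We use Jaffard's theorem [8]. Let a matrix be indexed by a uniformly separated subset of $\mathbb R^d$, have entries $O((1+\|s-s'\|)^{-\alpha})$ with $\alpha>d$, and be invertible on the square-summable sequences. Then the entries of its inverse are also $O((1+\|s-s'\|)^{-\alpha})$.

Suppose that $\|R^{-1}\|_\infty$ is unbounded along a sequence of matrices satisfying the assumptions with the same constants. Translate their sets of locations so that these sets are at mutual distance at least $\delta$. Jaffard's theorem applies to the resulting block diagonal matrix, and (3) gives a contradiction. ∎

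**Lemma 3.** *Let $f$ be $\ell$ times continuously differentiable on $[0,\infty)$, with $\mathcal Df\ge0$ and $x^jf^{(j)}(x)\to0$ as $x\to\infty$ for $0\le j<\ell$. Then $f\succeq0$, and the matrix $(f(\|s_i-s_j\|))_{i,j\le n}$ has smallest eigenvalue at least $\int_0^\delta u^d\,\mathcal Df(u)\,du/d!$.*

*Proof.* Repeated integration by parts gives

$$
f(x)=\frac1{d!}\int_0^\infty\Big(1-\frac xu\Big)_+^d\,u^d\,\mathcal Df(u)\,du .
$$

By Askey's theorem [2], $(1-\|s\|)_+^\nu$ is a covariance function on $\mathbb R^d$ for $\nu\ge\lfloor d/2\rfloor+1$, hence for $\nu=d$. For $u\le\delta$, the matrix of $(1-\|s\|/u)_+^d$ is the identity. ∎

**Lemma 4.** *Fix $0<\beta\le d$. Let $\rho=n^{1/d}$ if $\beta<d$, and $\rho=(n/\log n)^{1/d}$ if $\beta=d$. Let $g(x)=(1+x)^{-\beta}e^{-x/\rho}$. Then:*

- *i) $\mathcal Dg(x)\le C_{\sup}(1+x)^{-\beta-\ell}(1+x/\rho)^{-\alpha}$;*
- *ii) $\hat g(\omega)\ge C_{\inf}\,n\rho^{-\beta}(1+\rho\|\omega\|)^{-d-1}$;*
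- *iii) if $k_Z\succeq C_{\inf}\,g$, then $\lambda_{\min}(K)\ge C_{\inf}$ and $\mathbf 1^\top K^{-1}\mathbf 1\le C_{\sup}\,\rho^\beta$.*

*Proof.* All the terms of Leibniz's formula for $\mathcal Dg$ are non-negative. Since $1/\rho\le(1+x/\rho)/(1+x)$, we obtain

$$
\beta(1+x)^{-\beta-\ell}e^{-x}\le\mathcal Dg(x)\le C_{\sup}(1+x)^{-\beta-\ell}(1+x/\rho)^\ell e^{-x/\rho}.
$$

The upper bound gives i). The lower bound and Lemma 3 give the eigenvalue bound in iii).

Next, we have

$$
(1+x)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty u^{\beta-1}e^{-u}e^{-ux}du,\qquad
\widehat{e^{-u\|\cdot\|}}(\omega)=\frac{c_d\,u}{(u^2+\|\omega\|^2)^{(d+1)/2}},\tag{4}
$$

with $c_d>0$. Thus $g$ is a mixture of the functions $e^{-(u+1/\rho)x}$. Keeping only $1/\rho\le u\le1$ yields

$$
\hat g(\omega)\ge C_{\inf}(1+\rho\|\omega\|)^{-d-1}\int_{1/\rho}^1u^{\beta-1-d}du .
$$

The integral has order $\rho^{d-\beta}$ if $\beta<d$, and equals $\log\rho$ if $\beta=d$. In both cases it has order $n\rho^{-\beta}$, which proves ii).

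Finally, let $\chi$ be smooth, compactly supported and equal to $1$ on $\{\|s\|\le D\}$. Put $\chi_n(s)=\chi((s-s_1)/n^{1/d})$. For $e\in\mathbb R^n$, we have $e^\top\mathbf 1=\int\hat\chi_n(\omega)\sum_je_j\exp(\mathrm i\omega^\top s_j)\,d\omega$. The Cauchy–Schwarz inequality gives

$$
(e^\top\mathbf 1)^2\le\Big(\sum_{i,j}e_ie_j\,g(\|s_i-s_j\|)\Big)\int\frac{|\hat\chi_n|^2}{\hat g}.
$$

The first factor is at most $C_{\sup}\,e^\top Ke$. Since $|\hat\chi_n(\omega)|=n|\hat\chi(n^{1/d}\omega)|$ and $\rho\le n^{1/d}$, part ii) bounds the second factor by

$$
C_{\sup}\,\rho^\beta\int|\hat\chi(\omega)|^2(1+\|\omega\|)^{d+1}d\omega\le C_{\sup}\,\rho^\beta .
$$

Taking $e=K^{-1}\mathbf 1$ completes the proof. ∎

**Lemma 5.** *Let $F$ be twice continuously differentiable, with $F'\ge1$ and $|F''|\le C_{\sup}$ on $[x_0-2,x_0+3]$. Let $|t|\le1$. Let $u$ be continuously differentiable, supported in $(x_0,x_0+1)$, with $|u|+|u'|\le\varepsilon$. Assume that $\lambda_{\min}(K)\ge C_{\inf}$. For $\varepsilon$ below a constant, $F(\cdot+t)+u$ has no more monotone pieces than $F$, and*

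$$
\mathrm{TV}\big(F(z+t\mathbf 1)+u(z),\,F(z)\big)\le C_{\sup}\,n^{1/2}\varepsilon+\frac{|t|}2\big(\mathbf 1^\top K^{-1}\mathbf 1\big)^{1/2}.
$$

*Proof.* Let $F^{-1}$ be the inverse of $F$ restricted to $[x_0-2,x_0+3]$. Put $w(x)=F^{-1}(F(x+t)+u(x))-x-t$ on $(x_0,x_0+1)$, and $w=0$ elsewhere. Then

$$
F(x+t)+u(x)=F(x+w(x)+t)\qquad(x\in\mathbb R).
$$

We have $|w|\le\varepsilon$, and differentiating this identity gives $|w'|\le C_{\sup}\varepsilon$. For small $\varepsilon$, the map $x\mapsto x+w(x)$ is thus an increasing diffeomorphism. This proves the first claim.

By a change of variables, the divergence of the law of $z+w(z)$ from that of $z$ is

$$
\mathbb E\Big[w(z)^\top K^{-1}z+\tfrac12w(z)^\top K^{-1}w(z)-\sum_i\log\big(1+w'(z_i)\big)\Big].
$$

Gaussian integration by parts gives $\mathbb E[w(z)^\top K^{-1}z]=\sum_i\mathbb E[w'(z_i)]$. The divergence is therefore at most $C_{\sup}n\varepsilon^2$. The divergence between the laws of $z+t\mathbf 1$ and $z$ is $t^2\,\mathbf 1^\top K^{-1}\mathbf 1/2$. Pinsker's inequality and the triangle inequality now bound $\mathrm{TV}(z+w(z)+t\mathbf 1,z)$ by the stated quantity. Applying $F$ cannot increase this distance. ∎

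**Lemma 6.** *Let $k_\theta=\sigma^2c_\psi$, where $\sigma^2\ge C_{\inf}$, $\psi$ is scalar, and the correlation function $c_\psi$ is continuously differentiable in $\psi$. If $|\partial_\psi c_\psi(s)|\ge C_{\inf}$ for all $\psi$ and all $\delta\le\|s\|\le8D$, then Condition 3 iii) holds.*

*Proof.* Consider those of the first $n$ locations that have no other within distance $8D$. The balls of radius $4D$ around them are disjoint and lie in a ball of radius $Dn^{1/d}+4D$. Their number is thus at most $(n^{1/d}/4+1)^d\le n/2$. Hence at least $n/2$ ordered pairs have a lag $s$ with $\delta\le\|s\|\le8D$. For such a lag,

$$
C_{\inf}|\psi-\psi'|\le|k_\theta(s)-k_{\theta'}(s)|+|\sigma^2-\sigma'^2| .
$$

The $n$ diagonal entries of $R_\theta-R_{\theta'}$ equal $\sigma^2-\sigma'^2$. Squaring and summing gives the result. ∎

### A.2. Proofs of the main results

**Proof of Lemma 1.** It suffices to bound $\sum_{q=1}^ma_q(T)^2/q!$ from below. Suppose that this sum tends to zero along a sequence of admissible functions.

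By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a locally Lipschitz function $T$, with $|T|$ and $|T'|$ at most $Be^{B|x|}$ almost everywhere. By domination, it also converges in $L^2$. Hence $T\ne0$ and $a_0(T)=\dots=a_m(T)=0$.

Along a further subsequence, the endpoints of the monotonicity intervals converge in $[-\infty,\infty]$ and the directions of monotonicity are fixed. Thus $T$ has at most $m$ monotone pieces. There is then a non-zero polynomial $P$ of degree at most $m-1$ with $PT'\ge0$ almost everywhere. Since $xP(x)-P'(x)$ has degree at most $m$, integration by parts gives

$$
\mathbb E[P(\xi)T'(\xi)]=\mathbb E\big[T(\xi)(\xi P(\xi)-P'(\xi))\big]=0 .
$$

So $T$ is constant, and $a_0(T)=0$ forces $T=0$. This is a contradiction. ∎

**Proof of Theorem 1.** By Lemma 1, the positive parts of the entries of $K$ satisfy $K_{i,j}^+\le C_{\sup}(1+\|s_i-s_j\|)^{-\alpha/m}$. Since $\mathbf 1^\top K\mathbf 1\ge0$, the sum of the negative parts is at most that of the positive parts. With (3), this gives

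$$
\sum_{i,j}|K_{i,j}|\le2\sum_{i,j}K_{i,j}^+\le C_{\sup}\,n^2v_n .
$$

Let $Q(z)=T(z)^\top AT(z)$, so that $\partial_iQ(z)=2T'(z_i)\sum_jA_{i,j}T(z_j)$. Condition 2 i) and the Cauchy–Schwarz inequality give $\|\partial_iQ(z)\|_{L^q}\le C_{\sup}\|A\|_\infty$.

Pisier's inequality [11, Theorem 2.2] states that, for a standard Gaussian vector $X$ and a continuously differentiable, integrable function $f$,

$$
\mathbb E|f(X)-\mathbb Ef(X)|^q\le(\pi/2)^q\,\mathbb E|\xi|^q\;\mathbb E\|\nabla f(X)\|^q .
$$

We apply it to $f(X)=Q(K^{1/2}X)$ and use Minkowski's inequality in $L^{q/2}$:

$$
\|Q-\mathbb EQ\|_{L^q}^2\le C_{\sup}\Big\|\sum_{i,j}K_{i,j}\,\partial_iQ\,\partial_jQ\Big\|_{L^{q/2}}\le C_{\sup}\|A\|_\infty^2\sum_{i,j}|K_{i,j}| .
$$

Dividing by $n^2$ gives the result. ∎

**Proof of Theorem 2.** Since $H_q'=qH_{q-1}$, we have $F^{(m)}(x)=e^{bx-b^2/2}>0$. By Rolle's theorem, $F'$ has at most $m-1$ zeros, so $F$ has at most $m$ monotone pieces.

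The number $a_q(F(\cdot+t))$ is the $q$-th derivative at $t$ of $x\mapsto\mathbb E[F(\xi+x)]=\sum_ja_jx^j/j!$; see [5, Lemma 5.2]. Hence

$$
a_q\big(F(\cdot+t)\big)=\sum_{j\ge0}a_{q+j}\frac{t^j}{j!}.\tag{5}
$$

For $q\ge m$, this is $e^{bt}a_q$. For $q<m$, it is $a_q-(1+e^{bt})a_q$. This proves (2).

The recursion gives $a_{m-1}=-\tanh(bt/2)/b$, so $|a_{m-1}|\ge t/4$. By downward induction, it also gives $|a_q|\le C_mt^{m-q}$. Finally, $|F^{(m)}(x)|\le e^{|x|}$ and $F^{(j)}(x)=a_j+\mathbb E\int_\xi^xF^{(j+1)}$. A second downward induction gives the growth bound. ∎

**Proof of Theorem 3.** Suppose first that $\alpha>md$. By Lemma 3, we may take $k_Z=c_\alpha$, and its matrix is invertible. Take $T(x)=\sigma x$, with $\sigma^2$ equal to $\sigma_{\inf}^2$ or to $(1+n^{-1/2})\sigma_{\inf}^2$. Both processes belong to $\mathcal P$. The divergence of the second law from the first is $\frac n2(n^{-1/2}-\log(1+n^{-1/2}))\le1/4$, and the two-point bound applies.

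Assume from now on that $d<\alpha\le md$. Put

$$
\beta=\alpha/m\le d,\qquad J=\lfloor d/\beta\rfloor ,
$$

so that $1\le J\le m-1$. Let $\rho$ and $g$ be as in Lemma 4, and note that $v_n=\rho^{-\beta}$. We shall fix $b\in(0,1]$ first and $\kappa\in(0,1]$ second. Set

$$
t=\kappa\,v_n^{1/2},\qquad\varepsilon=t^{J+1}.
$$

Since $(J+1)\beta>d$, we have $n\varepsilon^2\to0$. Below, $C_{\inf}$ and $C_{\sup}$ may depend on $b$ but not on $\kappa$. Constants written $C_\kappa$ may also depend on $\kappa$, and constants written $C_d$ depend only on $d$.

*Step 1: the two transformations.* Let $F$ and $(a_q)$ be given by Theorem 2. We remove the coefficients of order less than $m-J$, including the mean, by a small perturbation.

The function $F$ is $b^{-m}e^{bx-b^2/2}$ plus a polynomial whose coefficients are bounded uniformly in $t$. So the assumptions of Lemma 5 on $F$ hold for some $x_0$ not depending on $t$. The functions $H_0,\dots,H_{2m}$ and $\sum_{j>2m}b^jH_j/j!$ are linearly independent on $(x_0,x_0+1)$. Hence there are smooth functions $\eta_0,\dots,\eta_{m-1}$, compactly supported in this interval and not depending on $t$, such that

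$$
a_j(\eta_q)=1_{j=q}\quad(0\le j\le2m),\qquad\sum_{j>2m}\frac{b^ja_j(\eta_q)}{j!}=0 .\tag{6}
$$

Define

$$
u=-\sum_{q<m-J}a_q\eta_q,\qquad T_+=F+u,\qquad T_-=F(\cdot+t)-e^{bt}u,
$$

and write $u_q=a_q(u)$. The derivatives of $u$ of orders $0$ to $\ell$ are bounded by $C_{\sup}\varepsilon$. Since $\mathbb E[u^{(j)}(\xi)^2]=\sum_{q\ge j}u_q^2/(q-j)!$, it follows that

$$
\sum_q(1+q^\ell)\frac{u_q^2}{q!}\le C_{\sup}\,\varepsilon^2 .\tag{7}
$$

By (2) and (6), the coefficients of $T_\pm$ of order less than $m-J$ vanish. In particular, both functions are centered. By Lemma 5, they have at most $m$ monotone pieces. Since $u_q=0$ for $m-J\le q\le2m$, we also have

$$
\phi_{T_+}=\phi_+,\qquad\phi_{T_-}=e^{2bt}\phi_-,\qquad\text{where}\quad\phi_\pm(r)=\sum_{q\ge m-J}\frac{(a_q\pm u_q)^2}{q!}\,r^q .
$$

The difference $\phi_+(r)-\phi_-(r)$ equals $4\sum_{q>2m}a_qu_qr^q/q!$. By (6) and (7),

$$
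\phi_+(1)=\phi_-(1),\qquad|\phi_+(r)-\phi_-(r)|\le C_{\sup}\,\varepsilon\,r^{2m+1}\quad(0\le r\le1).\tag{8}
$$

The coefficient bounds in Theorem 2 give, for $0\le r\le1$,

$$
\frac{r^m}{m!}+C_{\inf}\,t^2r^{m-1}\le\phi_\pm(r)\le C_{\sup}\,r\,(r+t^2)^{m-1}.\tag{9}
$$

*Step 2: the candidate latent correlations.* For $x\ge0$, define $f_\pm(x)\in(0,1]$ by

$$
\phi_\pm(f_\pm(x))=\phi_\pm(1)\,(1+x)^{-\alpha}.\tag{10}
$$

Until Step 5, we fix one sign and omit it. By (9), $f(x)\le C_{\sup}(1+x)^{-\beta}$. Also $t^2\le\rho^{-\beta}\le(1+x)^{-\beta}(1+x/\rho)^\beta$. Inserting these two bounds in the factor $(r+t^2)^{m-1}$ of (9), we obtain

$$
C_{\inf}(1+x)^{-\beta}(1+x/\rho)^{-\alpha}\le f(x)\le C_{\sup}(1+x)^{-\beta}.\tag{11}
$$

We must show that $f$, possibly modified beyond $Dn^{1/d}$, is a covariance function. We work in logarithmic coordinates:

$$
\tau=\log(1+x),\qquad G(\tau)=-\log f(x),\qquad\Lambda(\zeta)=-\log\big(\phi(e^{-\zeta})/\phi(1)\big).
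$$

Then (10) reads $\Lambda(G(\tau))=\alpha\tau$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\tau_0\in[0,\infty]$, define

$$
\tilde G(0)=0,\qquad\tilde G'(\tau)=\beta+\chi(\tau-\tau_0)\big(G'(\tau)-\beta\big),\qquad\tilde f(x)=e^{-\tilde G(\tau)} .
$$

We have $\tilde f=f$ for $\tau\le\tau_0$, and everywhere if $\tau_0=\infty$.

*Step 3: the sign of $\mathcal D\tilde f$.* Write $\phi(r)=\sum_q\pi_qr^q$. For given $x$, let $N$ be a random integer with $\mathbb P(N=q)=\pi_qf(x)^q/\phi(f(x))$, and put

$$
\mu=\mu(x)=\big(\mathbb E|N-m|^\ell\big)^{1/\ell}.
$$

At the point $G(\tau)$, we have $\Lambda'=\mathbb EN$, and $\Lambda^{(j)}$ is, up to sign, the $j$-th cumulant of $N$. Hence

$$
\Lambda'\ge1,\qquad|\Lambda'-m|\le\mu,\qquad|\Lambda^{(j)}|\le C_d\,\mu^j\quad(2\le j\le\ell).\tag{12}
$$

We have $G'=\alpha/\Lambda'$. By induction, for $2\le j\le\ell$, $G^{(j)}$ is a linear combination with universal coefficients of the terms

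$$
\alpha^j(\Lambda')^{-j-i}\,\Lambda^{(j_1)}\cdots\Lambda^{(j_i)},\qquad i\ge1,\quad j_1,\dots,j_i\ge2,\quad j_1+\dots+j_i=j-1+i .\tag{13}
$$

If $\mu\le m/2$, each term is bounded by $C_d\,\beta(\beta\mu)^{j-1}(\mu/m)^i$, and $|G'-\beta|\le2\beta\mu/m$. If also $\beta\mu\le2d$, Leibniz's formula then gives

$$
\max\big(|\tilde G'-\beta|,\,|\tilde G''|,\dots,|\tilde G^{(\ell)}|\big)\le C_d\,\beta\,\mu/m .\tag{14}
$$

For $\tau\ge\tau_0+1$, the left side of (14) is zero.

Now $(1+x)^\ell\,\mathcal D=\prod_{j=0}^{\ell-1}(j-\partial_\tau)$. Therefore

$$
\mathcal D\tilde f(x)=(1+x)^{-\ell}\,\tilde f(x)\,\Pi\big(\tilde G',\dots,\tilde G^{(\ell)}\big),
$$

where the polynomial $\Pi$ depends only on $d$ and $\Pi(\beta,0,\dots,0)=\beta(\beta+1)\cdots(\beta+\ell-1)\ge\beta$. Since $\beta\le d$ and $\Pi$ is Lipschitz on bounded sets, (14) yields $\gamma\in(0,1/2]$, depending only on $d$, with the following property. Provided that $\beta\mu\le2d$,

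$$
\mathcal D\tilde f(x)\ge\frac\beta2\,(1+x)^{-\ell}\,\tilde f(x)\qquad\text{whenever }\mu(x)\le\gamma m\ \text{ or }\ \tau\ge\tau_0+1 .\tag{15}
$$

It remains to bound $\mu$. We have $\mathbb P(N=q)\le m!\,\pi_qf(x)^{q-m}$. By (7), the values $N>m$ contribute at most $2\sum_{j\ge1}j^\ell b^{2j}/j!+C_{\sup}\varepsilon^2$ to $\mu^\ell$. For the values $N<m$, we use $N\ge m-J$ and $\pi_q\le C_{\sup}t^{2(m-q)}$. This gives

$$
\mu(x)^\ell\le C_d\,b^2+C_{\sup}\,\varepsilon^2+J^\ell\min\big(1,\,C_{\sup}\,t^2/f(x)\big).\tag{16}
$$

Fix $b$ so that the first term is at most $\gamma^\ell/2$. For large $n$, we then have

$$
\mu(x)\le J+1\le2d/\beta\qquad\text{for all }x\ge0 ,\tag{17}
$$

so the proviso in (15) is met. For $x\le3(1+D)\rho$, (11) gives $t^2/f(x)\le C_{\sup}\kappa^2$. Thus, for all small enough $\kappa$ and large $n$,

$$
\mu(x)\le\gamma\qquad\text{for }x\le3(1+D)\rho .\tag{18}
$$

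By (12), (13) and (17), the derivatives of $G$ and $\tilde G$ of orders $1$ to $\ell$ are bounded. Consequently

$$
|\tilde f^{(j)}(x)|\le C_{\sup}(1+x)^{-j}\tilde f(x)\qquad(x\ge0,\ j\le\ell).\tag{19}
$$

Since $\tilde f$ tends to zero, this provides the decay required by Lemma 3.

*Step 4: positive definiteness.* In each of the three cases below, we choose $\tau_0$ and prove that

$$
\tilde f\succeq C_{\inf}\,g .\tag{20}
$$

(a) Suppose that $\alpha\ge\alpha_0:=2d/\gamma$, and take $\tau_0=\infty$. By (17), $\mu\le2dm/\alpha\le\gamma m$ everywhere. So (15), (11) and Lemma 4 i) give $\mathcal D\tilde f\ge C_{\inf}\mathcal Dg$. Lemma 3 yields (20).

(b) Suppose that $\alpha<md$, so that $\rho=n^{1/d}$. Take $\tau_0=\log(1+D\rho)$. If $\tau\le\tau_0+1$, then $x\le3(1+D)\rho$. By (18), the inequality in (15) therefore holds for all $x$. For $\tau\ge\tau_0$, the quantity $\tilde G(\tau)-G(\tau_0)-\beta(\tau-\tau_0)$ is bounded. Together with (11) on $[0,D\rho]$, this gives $\tilde f(x)\ge C_{\inf}(1+x)^{-\beta}$ for all $x$. We conclude as in (a).

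(c) Suppose that $\alpha=md$, so that $\beta=d$. Take $\tau_0=\infty$. By (18), the inequality in (15) holds for $x\le\rho$. Put $\nu=md/(m-1)>d$ and $h(x)=\rho^{-d}(1+x/\rho)^{-\nu}$. The term $t^2r^{m-1}$ in (9) gives

$$
f(x)^{m-1}\le C_\kappa\,\rho^d(1+x)^{-md}.
$$

For $x>\rho$, it follows that $f(x)\le C_\kappa h(x)$. For such $x$, we also have $\mathcal Dh(x)\ge C_{\inf}(1+x)^{-\ell}h(x)$, and $\mathcal Dh\ge0$ everywhere. Using (19), we obtain, for a large enough $C_\kappa$,

$$
\mathcal D(f+C_\kappa h)(x)\ge\frac\beta2(1+x)^{-\ell}f(x)\qquad\text{for all }x\ge0 .
$$

As in (a), this implies $f+C_\kappa h\succeq C_{\inf}\,g$. By (4), with $\nu>d$ in place of $\beta$, we have $\hat h(\omega)\le C_{\sup}(1+\rho\|\omega\|)^{-d-1}$. Since $n\rho^{-d}=\log n$, Lemma 4 ii) gives $g\succeq C_{\inf}(\log n)\,h$. For large $n$, the term $C_\kappa h$ is therefore absorbed by half of $C_{\inf}\,g$. This proves (20), with a constant not depending on $\kappa$.

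*Step 5: comparison of the two laws.* Let $Z_\pm$ have covariance function $\tilde f_\pm$, and let $z_\pm$ and $K_\pm$ be the corresponding vector and matrix. In all three cases, $\tilde f_\pm=f_\pm$ on $[0,Dn^{1/d}]$. By (20) and Lemma 4 iii),

$$
\lambda_{\min}(K_\pm)\ge C_{\inf},\qquad t^2\,\mathbf 1^\top K_\pm^{-1}\mathbf 1\le C_{\sup}\,\kappa^2 .
$$

Fix $x$ and write $r_\pm=f_\pm(x)$. If $r_+\ge r_-$, then (8) and (10) give

$$
\frac{r_+^{m-1}(r_+-r_-)}{m!}\le\phi_-(r_+)-\phi_-(r_-)=\phi_-(r_+)-\phi_+(r_+)\le C_{\sup}\,\varepsilon\,r_+^{2m+1}.
$$

The other case is symmetric. With (11), we get $|f_+(x)-f_-(x)|\le C_{\sup}\,\varepsilon(1+x)^{-\alpha}$. By (3), $\|K_+-K_-\|_F^2\le C_{\sup}\,n\varepsilon^2$. The sum of the two divergences between the laws of $z_+$ and $z_-$ is

$$
\tfrac12\operatorname{tr}\big((K_+-K_-)K_-^{-1}(K_+-K_-)K_+^{-1}\big)\le C_{\sup}\,n\varepsilon^2 .
$$

We now compare successively $T_+(z_+)$, $F(z_+)$, $F(z_-)$ and $T_-(z_-)$. Lemma 5 handles the first and last comparisons, and Pinsker's inequality handles the middle one. Hence

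$$
\mathrm{TV}\big(T_+(z_+),T_-(z_-)\big)\le C_{\sup}\,n^{1/2}\varepsilon+C_{\sup}\,\kappa .
$$

This is at most $1/2$ for a small enough fixed $\kappa$ and large $n$.

Multiply both transformations by $\sigma_{\inf}/\phi_+(1)^{1/2}$, which is at most $\sigma_{\inf}\sqrt{m!}$. By Theorem 2, they then satisfy Condition 2 for $B\ge B_0$ and large $n$. By (8) and (10), the two observed covariance functions are $\sigma_{\inf}^2c_\alpha$ and $e^{2bt}\sigma_{\inf}^2c_\alpha$. This holds on all of $\mathbb R^d$ in cases (a) and (c), and for $\|s\|\le Dn^{1/d}$ in case (b). The two variances lie in $[\sigma^2_{\inf},\sigma^2_{\sup}]$ and differ by at least $2b\kappa\sigma_{\inf}^2v_n^{1/2}$. The two-point bound completes the proof. ∎

**Proof of Corollary 1.** The lower bound follows from Theorem 3 and Markov's inequality. Lemmas 3 and 2 give $\|C^{-1}\|_\infty\le C_{\sup}$. Since $\hat\sigma^2_{\rm ML}$ is unbiased, Theorem 1 with $q=2$ gives the upper bound. ∎

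**Proof of Proposition 1.** Repeat Steps 1 to 3 of the proof of Theorem 3 with $t=0$ and $\tau_0=\infty$. Then $a_q=0$ for $q<m$, $u=0$, and neither $F$ nor $f$ depends on $n$. By (16), $\mu\le\gamma$ everywhere, so $f\succeq C_{\inf}\,g$ as in case (a).

Take $k_Z=f$, and let $T$ be the multiple of $F$ with variance $\sigma^2=\sigma^2_{\inf}$. This defines an element of $\mathcal P$. Since $a_qa_{q+1}=b\,a_q^2$ for every $q$, Mehler's formula gives $\mathbb E[T'(z_i)T(z_j)]=b\sigma^2C_{i,j}$. By Gaussian integration by parts,

$$
\operatorname{Cov}\big(y^\top Ay,\ \mathbf 1^\top K^{-1}z\big)=2\sum_{i,j}A_{i,j}\,\mathbb E[T'(z_i)T(z_j)]=2b\sigma^2 .
$$

The Cauchy–Schwarz inequality and Lemma 4 iii) yield

$$
\operatorname{Var}(y^\top Ay)\ge\frac{4b^2\sigma^4}{\mathbf 1^\top K^{-1}\mathbf 1}\ge C_{\inf}\,v_n .\qquad∎
$$

**Proof of Theorem 4.** Let $\theta$ be the true parameter and let $\theta'\in\Theta$. By Condition 3 and (3), the eigenvalues $\lambda_i$ of $R_{\theta'}^{-1/2}R_\theta R_{\theta'}^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Therefore

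$$
\mathbb EL_{\theta'}-\mathbb EL_\theta=\frac1n\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac{C_{\inf}}n\|R_{\theta'}-R_\theta\|_F^2\ge C_{\inf}\|\theta'-\theta\|^2 .
$$

Put $U(\theta')=L_{\theta'}-\mathbb EL_{\theta'}$. As $\hat\theta_{\rm ML}$ minimizes $L$, we have $C_{\inf}\|\hat\theta_{\rm ML}-\theta\|^2\le U(\theta)-U(\hat\theta_{\rm ML})$. Since $\Theta$ is convex, it follows that

$$
\|\hat\theta_{\rm ML}-\theta\|\le C_{\sup}\sup_\Theta\|\nabla U\| .
$$

Each first or second derivative of $U$ has the form $(y^\top Ay-\mathbb E[y^\top Ay])/n$. Here $A$ is symmetric and is a sum of products of $R_{\theta'}^{-1}$ and derivatives of $R_{\theta'}$. By Lemma 2, Condition 3 i) and (3), $\|A\|_\infty\le C_{\sup}$. Take $q=p+1$. Sobolev's inequality on $\Theta$ and Theorem 1 give

$$
\mathbb E\sup_\Theta\|\nabla U\|^q\le C_{\sup}\int_\Theta\mathbb E\big[\|\nabla U\|^q+\|\nabla^2U\|_F^q\big]\,d\theta'\le C_{\sup}\,v_n^{q/2}.
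$$

Since $q\ge2$, the result follows. ∎

**Proof of Theorem 5.** Let $(\sigma^2,\psi)$ be the true parameter. The matrix $W_{\psi'}-W_\psi$ has zero diagonal, and $C_\psi W_\psi^\top$ is diagonal. Their product thus has zero trace, and

$$
\mathbb E\,CV_{\psi'}-\mathbb E\,CV_\psi=\frac{\sigma^2}n\operatorname{tr}\big((W_{\psi'}-W_\psi)C_\psi(W_{\psi'}-W_\psi)^\top\big)\ge\frac{C_{\inf}}n\|W_{\psi'}-W_\psi\|_F^2 .
$$

We have $C_\psi=W_\psi^{-1}\operatorname{diag}(W_\psi^{-1})^{-1}$, and both factors have uniformly bounded operator norm. The formula for the difference of two inverses then gives $\|C_{\psi'}-C_\psi\|_F\le C_{\sup}\|W_{\psi'}-W_\psi\|_F$. By Condition 3 iii), the last display is at least $C_{\inf}\|\psi'-\psi\|^2$.

By Lemma 2 and Condition 3, the first and second derivatives of $C_\psi^{-1}\operatorname{diag}(C_\psi^{-1})^{-2}C_\psi^{-1}$ are bounded in $\|\cdot\|_\infty$. The argument used for Theorem 4 now applies with $U(\psi')=CV_{\psi'}-\mathbb E\,CV_{\psi'}$. ∎

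**Proof of Theorem 6.** Put $\beta=(\alpha+d)/m<d$ and $J=\lfloor d/\beta\rfloor\ge1$. Then $\beta(m-J)\ge\alpha$. Take

$$
k_Z(s)=(1+\|s\|)^{-\beta},\qquad F=\frac{2H_m}{m!}+\sum_{q>m}\frac{H_q}{q!}.
$$

Since $F^{(m)}(x)=1+e^{x-1/2}>0$, the function $F$ has at most $m$ monotone pieces. Choose $x_0$ as in Lemma 5, and choose $\eta_q$ as in (6) with $b=1$. For $|\psi|\le\psi_0$, where $\psi_0>0$ is small, define

$$
T_\psi=F(\cdot+\psi)-\sum_{q<m-J}a_q\big(F(\cdot+\psi)\big)\eta_q,\qquad c_\psi=\frac{\phi_{T_\psi}(k_Z)}{\phi_{T_\psi}(1)} .
$$

Let the interval for $\sigma^2$ be a compact subset of $(0,\infty)$ containing all the values $\phi_{T_\psi}(1)$. By (5), the subtracted term and its derivative in $x$ are $O(|\psi|^{J+1})$. By Lemma 5, $T_\psi$ satisfies Condition 2 for $B$ large.

We check Condition 3. The map $\psi\mapsto T_\psi$ is smooth with values in $L^2$, and the coefficients of order less than $m-J$ vanish. So $c_\psi$ and its first two derivatives in $\psi$ are bounded by $C_{\sup}\,k_Z^{m-J}$, which gives i). Next, $a_m(T_\psi)=1+e^\psi$, and powers of $k_Z$ are covariance functions. Hence $c_\psi\succeq C_{\inf}\,k_Z^m$, and Lemma 3 gives ii).

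At $\psi=0$, we have $\partial_\psi T_\psi=F'$, and so $\partial_\psi\phi_{T_\psi}(r)=2\phi_F(r)-4r^m/m!$. For $s\ne0$ and $r=k_Z(s)$, this yields

$$
\partial_\psi\log c_\psi(s)\big|_{\psi=0}=\frac4{m!}\Big(\frac1{\phi_F(1)}-\frac{r^m}{\phi_F(r)}\Big)<0,
$$

because $\phi_F(r)/r^m$ is strictly increasing. By continuity, Lemma 6 applies if $\psi_0$ is small enough. This gives iii).

Now let $t=\kappa\,n^{-\beta/(2d)}$ and compare $T_0(Z)=F(Z)$ with $T_t(Z)$. Both belong to $\mathcal P$, with correlation parameters $0$ and $t$. Lemma 3 and Lemma 4 i) give $k_Z\succeq C_{\inf}\,g$. By Lemma 4 iii) and Lemma 5,

$$
\mathrm{TV}\big(T_t(z),T_0(z)\big)\le C_{\sup}\,n^{1/2}t^{J+1}+C_{\sup}\,\kappa .
$$

The first term tends to zero because $(J+1)\beta>d$. For a small fixed $\kappa$, the two-point bound gives the result. ∎
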